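# Storage capacity of deep-Hebbian neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep-Hebbian rule links each pattern of a sequence to its next $d$ successors. We determine the storage capacity of the resulting continuous-time rate network up to a power of $\log d$, for large $d$, purely forward couplings and a fixed, sufficiently large gain. For unbiased binary patterns the capacity decays as $1/d$, and no forward window of any shape raises it above a constant that depends on the coupling norm. For biased patterns and a positive firing threshold it grows without bound, as $d^{1/3}$. If $d$ grows with the number $N$ of neurons, pairwise Hebbian synapses then replay a cycle of $N^{5/4}/\log^{10}N$ random patterns forever. This replay is coarse. It is a travelling pulse that covers of order $d^{4/3}$ consecutive patterns, has overlaps of order $d^{-2/3}$, and is launched by a cue of similar shape. Above capacity, in the limit $N\to\infty$, cues chosen independently of the patterns are forgotten exponentially fast, by a mechanism tied to the edge of the non-Hermitian spectrum.

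## I. INTRODUCTION

Hippocampal circuits replay past events in their original order and in compressed time [1]. The classical model of this behavior is the temporally asymmetric Hebbian rule, which couples each stored pattern to its successor [2,3]. With binary neurons updated in parallel, it stores a sequence of about $0.269N$ patterns [4]. Without a global clock, consecutive patterns tend to blend [5,6]. The usual remedies are delays [3] or a second population of neurons, for which a capacity near $0.17N$ was recently computed [7]. A recent mean-field theory of general non-reciprocal couplings finds capacities of a similar size [8]. Larger capacities have been obtained from very sparse codes [9], many-body interactions [10], or specially designed networks [11].

Synaptic plasticity, however, acts over a wide temporal window. Jiang, Chen, Hou and Huang [12] introduced the deep-Hebbian network, whose window has an arbitrary depth $d$, and computed its spectrum. Their simulations showed persistent replay only when the spectrum has a thin margin, and they left the capacity open. The effect of the window on the tempo of recall has been studied [13]. To our knowledge, its effect on the capacity of this network has not been determined.

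In this work we find the dependence of the capacity on $d$, with lower and upper bounds that match up to logarithms. We use the criterion of Refs. [4,12], a non-vanishing overlap. The answer depends on a statistic that the limiting spectrum does not see, the third cumulant of the patterns. If it vanishes, depth is harmful. If it is positive and the neurons have a positive threshold, any load can be reached at a fixed coding level by making the window deep enough. The cost is a loss of temporal resolution.

The proofs combine the modulation theory of solitons [14], a multiscale averaging argument in the spirit of Ref. [15], and the cavity method [16]. The vanishing of the retarded self-interaction for forward couplings is known from path-integral calculations [4,8], and we prove the form of it that we need.

## II. MODEL

The synaptic currents of $N$ neurons obey

$$\dot r_i=-r_i+\sum_jJ_{ij}\Phi(r_j),\qquad \Phi(r)=\tanh(r-\vartheta).\tag{1}$$

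A cycle of $P$ patterns, indexed by $\mu\in\mathbb Z_P$, is stored through

$$J=\frac\beta N\,\xi^\top K\xi,\qquad K=\frac1d\sum_{s=1}^dS^s,\qquad (Sx)_\mu=x_{\mu-1}.\tag{2}$$

Here $\xi$ is the $P\times N$ pattern matrix, with columns $\xi_i\in\mathbb R^P$. This is the coupling of Ref. [12] with no concurrent term and with $\gamma=\beta/d$. The entries $\xi_i^\mu$ are independent Bernoulli($p$) variables, centered and scaled to unit variance, and $\kappa_j$ denotes their $j$-th cumulant. We treat two cases, and attach to each an integer $k$, a time $T$ and a width $W=d\sqrt T$.

| Case | $k$ | $T$ | $W$ | $d/T$ |
|---|---|---|---|---|
| Biased: $0<p<1/2$, $\vartheta>0$ | 3 | $d^{2/3}$ | $d^{4/3}$ | $d^{1/3}$ |
| Unbiased: $p=1/2$, $\vartheta\ge0$ | 4 | $d^2$ | $d^2$ | $d^{-1}$ |

In both cases $W^{(k-2)/2}=T$. The model simulated in Ref. [12] is the unbiased case with $\vartheta=0$.

Let $Dx$ be the standard Gaussian measure and $g(q)=\int Dx\,\Phi'(\sqrt q\,x)$. For replay we assume that the gain $\beta$ admits some $Q>0$ with

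$$\beta g(Q)=1,\qquad g'(Q)<0.\tag{3}$$

This holds for every $\beta>1$ when $\vartheta=0$. It holds for all large $\beta$ in general, because $g(q)\to0$ and $q^{3/2}g'(q)\to-(2\pi)^{-1/2}$.

The overlaps are $m(t)=N^{-1}\xi\,\Phi(r(t))\in\mathbb R^P$. We write $|\cdot|$ for the Euclidean norm. A *cue* is an initial state $r(0)=\xi^\top a^0$, where $a^0$ is deterministic and $|a^0|$ stays between two positive constants as $N\to\infty$. A single pattern is an example. At load $\alpha$, with $P=\lfloor\alpha N\rfloor$, the cue is *forgotten* if there are $C',c'>0$ such that

$$\limsup_{N\to\infty}\mathbb E\max_\mu|m_\mu(t)|\le C'e^{-c't}\quad\text{for all }t.\tag{4}$$

The capacity $\alpha_c$ is the supremum of the loads at which, for some cue, the left side of Eq. (4) does not tend to zero as $t\to\infty$. Unless stated otherwise, constants $C,c$ depend only on $p,\vartheta,\beta,Q$.

## III. RECURRENT DYNAMICS IN PATTERN SPACE

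Starting from a cue, we have $r(t)=\xi^\top a(t)$ with

$$\dot a=-a+\beta K\,[M(a)+\Delta(a)].\tag{5}$$

Here $M(a)=\mathbb E[\xi_0\Phi(\xi_0\cdot a)]$, where $\xi_0$ is an independent copy of a column. The crosstalk is $\Delta(a)=N^{-1}\xi\,\Phi(\xi^\top a)-M(a)$. We split

$$M(a)=G(a)\,a+\mathcal N(a),\qquad G(a)=\mathbb E\,\Phi'(\xi_0\cdot a).\tag{6}$$

The following picture is heuristic, and it guides the proofs. The common gain $G$ fixes $|a|^2\approx Q$. The kernel $K$ moves the profile $a$ forward at speed $v=(d+1)/2$ and spreads it at rate $d^2/W^2$, where $W$ is its width. For a broad profile $\beta\mathcal N_\mu\approx\kappa a_\mu^{k-1}$, with

$$\kappa=\frac{\beta\kappa_k}{(k-1)!}\int Dx\,\Phi^{(k-1)}(\sqrt Q\,x).$$

This term sharpens the profile at rate $W^{-(k-2)/2}$. Equating the two rates gives the $W$ and $T$ of the table.

The constant $\kappa$ is positive. In the biased case $\kappa_3>0$, and the integral is positive because $\vartheta>0$. In the unbiased case $\kappa_4=-2$, and the integral equals $2g'(Q)<0$. The balanced profile solves $U''/6+\kappa U^{k-1}=\nu U$:

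$$U(x)=\frac{3\nu}{2\kappa}\operatorname{sech}^2\!\big(\sqrt{3\nu/2}\,x\big)\quad(k=3),\qquad U(x)=\sqrt{2\nu/\kappa}\,\operatorname{sech}\!\big(\sqrt{6\nu}\,x\big)\quad(k=4).\tag{7}$$

We fix $\nu>0$ by $\int U^2=Q$. The pulse centered at $y\in\mathbb R$ is

$$\psi_y(\mu)=W^{-1/2}\sum_{j\in\mathbb Z}U\Big(\frac{\mu-y+jP}{W}\Big).\tag{8}$$

The kernel passes about $P/d$ modes, so the effective load is $\alpha/d$. Because the pulse moves, the crosstalk oscillates. Over the restoring time $T$ it should accumulate only to $\sqrt{\alpha T/d}$. This suggests $\alpha_c\approx d/T$.

## IV. CAPACITY, SPECTRUM AND SEQUENCE RETRIEVAL

The first theorem holds for finite networks and for all times.

**Theorem 1 (replay).** *Assume Eq. (3). For every sufficiently small $\delta>0$ there is $d_0$ with the following property. Let $d\ge d_0$ and*

$$dT\le P\le\frac{Nd}{T\log^8d},$$

*so that $n=N/(T^2\log^8d)\ge1$. With probability at least $1-d^{-n}$, every initial state with $|r(0)-\xi^\top\psi_0|\le\delta\sqrt N$ admits a continuous $y(t)$ such that, for all $t\ge0$,*

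$$|y(t)-vt|\le C\big(W+td/\sqrt T\big),$$

$$\frac{|r(t)-\xi^\top\psi_{y(t)}|}{\sqrt N}+\max_I\Big[\sum_{\mu\in I}\big(\beta m_\mu(t)-\psi_{y(t)}(\mu)\big)^2\Big]^{1/2}\le C\delta.\tag{9}$$

*Here $I$ ranges over all runs of at most $W\log d$ consecutive indices. As $t\to\infty$, the upper limit of the left side of Eq. (9) is at most $\varepsilon_d$, where $\varepsilon_d\to0$ as $d\to\infty$.*

Thus the pulse circles the sequence forever, at speed $(1+o(1))d/2$, and it corrects errors in the cue. Pairing Eq. (9) with $\psi_{y(t)}$ gives $\max_\mu m_\mu(t)\ge cW^{-1/2}$.

**Theorem 2 (forgetting).** *For every $\beta>0$ there are $C$ and $d_0$ such that, if $d\ge d_0$ and $\alpha\ge Cd/T$, every cue is forgotten.*

**Corollary.** *Assume Eq. (3). For large $d$,*

$$\frac{d^{1/3}}{\log^8d}\le\alpha_c\le Cd^{1/3}\quad\text{(biased)},\qquad \frac1{d\log^8d}\le\alpha_c\le\frac Cd\quad\text{(unbiased)}.$$

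*In the biased case, take $d=\lfloor N^{3/4}/\log^6N\rfloor$. With probability tending to one, the network replays $P=\lceil N^{5/4}/\log^{10}N\rceil$ patterns forever in the sense of Theorem 1, with peak overlap at least $cN^{-1/2}\log^4N$.*

The corollary follows by substitution. The last overlap is well above the chance level $\sqrt{\log N/N}$.

The bias cannot be replaced by a better window. A *forward window* is a nonzero real kernel $K=\sum_{s=1}^dK_sS^s$, of any length and with any signs, whose symbol $\hat K(\theta)=\sum_sK_se^{-is\theta}$ satisfies $|\hat K|\le1$.

**Theorem 3 (no window helps unbiased patterns).** *Let $p=1/2$ and $\beta>0$. There is $C$, independent of the window, such that for every forward window and every $\alpha\ge C$, every cue is forgotten.*

Both upper bounds come from the function

$$\rho(w)^2=\alpha\int_{-\pi}^{\pi}\frac{d\theta}{2\pi}\,\frac{|\hat K(\theta)|^2}{|w-\hat K(\theta)|^2}.\tag{10}$$

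The equation $\rho=1$ is the boundary equation of Ref. [12] for $J/\beta$, evaluated at the exterior Green's function $1/w$. We show that the crosstalk stays bounded only if the network lowers its mean gain enough to stabilize the region $\rho>1$. A recalled profile survives this reduction only if that region is thin. For the kernel (2), the region extends at least a distance of order $\min(\alpha/d,1)$ beyond $w=1$, while the nonlinearity gives the profile an advantage of order at most $1/T$. This is a quantitative form of the thin-margin observation of Ref. [12]. The proof uses no statement about eigenvalues.

Theorem 1 is proved in Appendices A–C, and Theorems 2 and 3 in Appendices D and E.

## V. CONCLUSION

For large depth, the capacity of the forward deep-Hebbian network is $d^{1/3}$ or $1/d$, up to logarithms, according to the bias of the patterns. The growth in the biased case is a growth in the length of the episode. The number $P/W$ of well-separated states visited near capacity is only of order $N/d$, so the network replays a long sequence in outline.

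Several questions remain. We have not removed the factor $\log^8d$, treated a concurrent Hebbian term, or described the basin of the pulse beyond a fixed neighborhood. Theorem 2 takes $N\to\infty$ at fixed $d$, so it does not show that the exponent $5/4$ is optimal. For biased patterns, a window that spreads the pulse less may improve both exponents.

## Appendix A: Preliminary estimates

In Appendices A–C, $o(1)$ refers to $d\to\infty$ and is uniform in $N$, $P$ and time. We use without comment the standard concentration inequalities in Refs. [17,18].

### 1. The overlap map

For a bounded centered variable $X$ with cumulants $\kappa_j$, the cumulant expansion [19] reads

$$\mathbb E X\phi(X)=\sum_{j=0}^l\frac{\kappa_{j+1}}{j!}\mathbb E\phi^{(j)}(X)+O\big(\sup|\phi^{(l+1)}|\big),$$

with the supremum over the convex hull of the range of $X$. We apply it to $\xi_0^\mu$ with $l=k-2$. Since $|\Phi^{(j)}(r+s)|\le Ce^{2|s|}\Phi'(r)$ for $1\le j\le4$, we obtain

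$$|\mathcal N_\mu(a)|\le Ce^{C|a_\mu|}G(a)|a_\mu|^{k-1}.\tag{A1}$$

Next take $l=k-1$. Replacing the coordinates of $\xi_0$ one at a time by Gaussians (Lindeberg's method) changes $\mathbb E\Phi^{(j)}(\xi_0\cdot a)$ by $O(\sum_\mu|a_\mu|^k)$. Hence, for bounded $|a|$,

$$G(a)=g(|a|^2)+O(\|a\|_\infty^{k-2}),\qquad \beta\mathcal N_\mu(a)=\big[\kappa+O(||a|^2-Q|+\|a\|_\infty)\big]a_\mu^{k-1}.\tag{A2}$$

The first two derivatives of $M$ and $G$ are bounded in Euclidean operator norm. Bessel's inequality for the variables $\xi_0^\mu\xi_0^{\mu'}-\delta_{\mu\mu'}$ gives

$$\|\nabla M(a)-G(a)\mathbb 1\|_{\rm HS}\le C.\tag{A3}$$

### 2. Norms

Let $\hat x(\theta)$, $\theta\in(-\pi,\pi]$, be the unitary Fourier transform on $\mathbb Z_P$. Put $\omega=d|\theta|$ and $\varpi=\min(\omega^2,\omega)$. The kernel (2) satisfies

$$1-\operatorname{Re}\hat K\asymp\min(\omega^2,1),\qquad |\hat K|\le\frac C{1+\omega},\qquad|\hat K-1+iv\theta|\le C\omega^2.$$

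For $1\le\ell\le T$ define

$$\|x\|_{[\ell]}^2=\sum_\theta(1+\ell\varpi)|\hat x(\theta)|^2,\qquad\mathcal E(x)=\langle x,(1-K)x\rangle,\qquad H_u=e^{u(K-1)}.$$

Let $V_u$ be the orthogonal group of translations at speed $v$. Its multiplier is $e^{-ivu\theta}$, except that we set it to $1$ at $\theta=\pi$. Comparing multipliers gives

$$\mathcal E(x)+\|(K-1)x\|_{[1]}^2\le\frac C\ell\|x\|_{[\ell]}^2,\qquad\|Kx\|_{[1]}\le C|x|,\tag{A4}$$

$$\|H_ux\|_{[\ell]}\le C\Big(1+\frac\ell{1+u}\Big)^{1/2}\|x\|_{[1]},\qquad|(H_u-V_u)x|\le C\sqrt{\frac{1+u}\ell}\,\|x\|_{[\ell]}.\tag{A5}$$

Moreover,

$$\frac1P\sum_\theta\frac1{1+\ell\varpi}\le\frac1P+\frac C{d\sqrt\ell}+\frac{C\log d}{d\ell}\le\frac CW\Big(\frac T\ell\Big)^{2/3}.$$

By the Cauchy–Schwarz inequality,

$$\|x\|_\infty^{k-2}\le CT^{-1/3}\ell^{-2/3}\|x\|_{[\ell]}^{k-2}.\tag{A6}$$

### 3. Stability of the pulse

Define $\psi_y',\psi_y''$ by Eq. (8) with $U',U''$ in place of $U$. These vectors and $\psi_y$ have bounded $[T]$-norm. Also $|\psi_y|^2=Q+o(1)$ and $\langle\psi_y,\psi'_y\rangle=o(1)$. Products of vectors are taken coordinatewise. Taylor's formula, the equation for $U$ and $P/W\ge\sqrt T$ give

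$$\Big\|(K-1)\psi_y+\frac vW\psi_y'+\kappa K\psi_y^{k-1}-\frac\nu T\psi_y\Big\|_{[1]}=o(1/T).\tag{A7}$$

**Lemma 1.** *For large $d$ and $h\perp\psi_y,\psi_y'$,*

$$\mathcal E(h)+\frac\nu T|h|^2-(k-1)\kappa\langle h,\psi_y^{k-2}h\rangle\ge c\Big(\mathcal E(h)+\frac{|h|^2}T\Big).$$

*Proof.* We use the following classical fact about subcritical solitons [14]. For $k=3,4$, the form

$$\int\Big[\tfrac16F'^2+\nu F^2-(k-1)\kappa U^{k-2}F^2\Big]\tag{A8}$$

is strictly positive on nonzero $F\in H^1(\mathbb R)$ orthogonal to $U$ and $U'$.

Suppose the lemma fails. Then there is a sequence with $d\to\infty$ and $T\mathcal E(h)+|h|^2=1$, along which $T$ times the left side is at most $o(1)$. We have $|h-Kh|\le CT^{-1/2}$ and

$$W|(1-S)Kh|=\sqrt T\,|(1-S^d)h|\le C.$$

So the linear interpolations of $W^{1/2}Kh$, in the variable $(\mu-y)/W$, are bounded in $H^1$. Along a subsequence, the rescaled $h$ converge in $L^2_{\rm loc}$ to some $F\in H^1(\mathbb R)$ orthogonal to $U,U'$.

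The potential term converges, since $U$ decays. Its limit is at least $\min(1,\nu)$, so $F\ne0$. Expanding $\mathcal E(h-\varphi)\ge0$ for rescaled smooth test functions $\varphi$ gives $\liminf T\mathcal E(h)\ge\frac16\int F'^2$. Hence the form (A8) is nonpositive at $F$, a contradiction. ∎

## Appendix B: Averaging the crosstalk

Put $\eta=1/(T\log^8d)$. The hypotheses of Theorem 1 give $P\le\eta dN$ and $\eta N=nT$. Let $\Pi_l$ project onto the modes with $\omega\le l^{-1/2}$. For a triple $\mathbf x=(x_1,x_2,x_3)$ of vectors, and for $\phi(X)=X_1\Phi(X_3)$ or $\phi(X)=X_1X_2\Phi'(X_3)$, set

$$D_\phi(\mathbf x)=\frac1N\sum_i\phi(\xi_i\cdot\mathbf x)-\mathbb E\phi(\xi_0\cdot\mathbf x).$$

These quantities are $\langle x_1,\Delta(x_3)\rangle$ and $\langle x_1,\nabla\Delta(x_3)x_2\rangle$.

### 1. Rigidly moving profiles

**Lemma 2.** *Fix $R\ge1$. For large $d$, the following hold with probability at least $1-d^{-2n}$.*

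*(i) $|\xi^\top x|\le C\sqrt N\|x\|_{[1]}$ for all $x$.*

*(ii) If $\|x_1\|_{[1]},\|x_2\|_{[1]}\le1$ and $\|x_3\|_{[1]}\le R$, then $|D_\phi(\mathbf x)|\le C_R\sqrt\eta\log^{3/2}d$.*

*(iii) If $l\le T$ is a power of two, $x_1,x_2,x_3$ lie in the range of $\Pi_l$, $|x_1|,|x_2|\le1$ and $|x_3|\le R$, then*

$$\Big|\frac1l\int_0^lD_\phi(V_s\mathbf x)\,ds\Big|\le C_R\sqrt{\eta/l}\,\log^{3/2}d.$$

*Proof. Truncation.* Let $A$ be either $\Pi_l$ or the multiplier $(1+\varpi)^{-1/2}$. Then $\|A\|_{\rm HS}^2\le C\mathfrak n$, with $\mathfrak n=\eta N/\sqrt l$ or $\mathfrak n=\eta N\log d$ respectively. For $I\subset\{1,\dots,N\}$ and a unit vector $b\in\mathbb R^I$, the Hanson–Wright inequality gives $|A\sum_{i\in I}b_i\xi_i|\le C(\sqrt{\mathfrak n}+u)$ except with probability $2e^{-u^2}$. Take a net of $b$ and a union bound over $I$. Except with probability $e^{-\mathfrak n}\le e^{-n\sqrt T}$,

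$$\sum_{i\in I}(\xi_i\cdot Ax)^2\le C\Big(\mathfrak n+|I|\log\frac{eN}{|I|}\Big)\quad\text{for all }I\text{ and }|x|\le1.\tag{B1}$$

This proves (i).

Let $B$ be a large multiple of $\sqrt{\log d}$, and apply Eq. (B1) to $I=\{i:|\xi_i\cdot Ax|>B\}$. If $|I|\le Nd^{-20}$, the sum is at most $C(\mathfrak n+Nd^{-10})$. Otherwise the last term of Eq. (B1) is at most $B^2|I|/2$ and can be absorbed on the left, with the same result.

We may therefore replace $X_1,X_2$ in $\phi$ by $\tau(X_1),\tau(X_2)$. Here $\tau$ is the identity on $[-B,B]$, has three bounded derivatives, and satisfies $|\tau(X)|\le\min(|X|,2B)$. The error $C(\mathfrak n/N+d^{-10})$ is within the claimed bounds. The new $\phi$ and its Lipschitz constant are $O(B^2)$.

*Part (ii).* The vector contraction inequality [20] states that, for $L$-Lipschitz $\phi$ and independent signs,

$$\mathbb E\sup\sum_i\epsilon_i\phi(X_i)\le\sqrt2L\,\mathbb E\sup\sum_{i,j}\epsilon_{ij}X_{ij}.$$

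With symmetrization, it bounds the mean of $\sup|D_\phi|$ by $C_RB^2\sqrt{\eta\log d}$. The bounded-differences inequality completes (ii).

*Part (iii).* Write $F_{\mathbf x}(\xi_0)=l^{-1}\int_0^l\phi(\xi_0\cdot V_s\mathbf x)\,ds$. Divide the range of $\Pi_l$ into at most $\sqrt l+1$ bands of width $1/l$ in $\omega$. Each band has dimension at most $C\eta N/l$.

For a power of two $j\le4\sqrt l$, write $\mathbf x=\mathbf x^\sharp+\mathbf x^\flat$, where $\mathbf x^\sharp$ is the part in the $j$ bands of largest total squared norm (all bands, if there are fewer). Every other band carries squared norm at most $C_R/j$. The *$j$-label* of $\mathbf x$ consists of

- the list of those bands;
- $\mathbf x^\sharp$, rounded to Euclidean accuracy $d^{-10}$;
- the $3\times3$ Gram matrix of $\mathbf x^\flat$, rounded to accuracy $d^{-20}$.

There are at most $\exp(C_Rj\eta Nl^{-1}\log d)$ labels. We claim that triples with the same label satisfy

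$$\mathbb E(F_{\mathbf x}-F_{\mathbf x'})^2\le C_R/j.\tag{B2}$$

First let $\xi_0$ be Gaussian, and condition on its projection onto the listed bands. The conditional mean of $F_{\mathbf x}$ depends only on $\mathbf x^\sharp$ and the Gram matrix of $\mathbf x^\flat$. So the two conditional means differ by $O(B^2d^{-10})$ in $L^2$.

For a scalar function $\varphi$ on $[0,l]$ and a component $x^\flat$ of $\mathbf x^\flat$,

$$\Big|\int_0^l\varphi(s)V_sx^\flat ds\Big|^2=\sum_\theta|\hat x^\flat(\theta)|^2|\hat\varphi(v\theta)|^2\le\frac{C_R}j\sum_{I}\sup_{I}|\hat\varphi|^2\le\frac{C_Rl}j\int_0^l\varphi^2.$$

Here the $I$ are disjoint intervals of length of order $1/l$. The last step uses $\sup_I|\hat\varphi|^2\le C\int_I(l|\hat\varphi|^2+l^{-1}|\hat\varphi'|^2)$ and Plancherel's identity. Take for $\varphi$ the partial derivatives of $\phi$, whose second moments are at most $C$. The Gaussian Poincaré inequality then bounds the mean conditional variance by $C_R/j$. This proves Eq. (B2) for Gaussian $\xi_0$.

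In general, the left side of Eq. (B2) is an average of expectations of functions of twelve linear forms $\xi_0\cdot x$. Each such $x$ lies in the range of $\Pi_l$, so $\|x\|_\infty\le C_R(d\sqrt l)^{-1/2}$. The third derivatives of these functions grow polynomially, uniformly in $B$. Lindeberg's replacement therefore costs $C_R(d\sqrt l)^{-1/2}$. This is at most $C_R/j$ because $l\le T\le d^2$, and Eq. (B2) follows.

Choose a representative of each label, and telescope $F_{\mathbf x}$ through its representatives for $j=1,2,4,\dots$. The link at level $j$ has second moment at most $C_R/j$ and is bounded by $CB^2$. Bernstein's inequality and a union bound over pairs of labels bound its empirical deviation by

$$C_R\Big(\sqrt{\frac{\eta\log d}l}+\frac{j\eta\log^2d}l\Big),$$

except with probability $d^{-3n}$. At the last level all bands are listed, and the remaining error is $O(B^2d^{-10})$ by (i). Summing over the $O(\log d)$ levels proves (iii). ∎

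### 2. General paths

Say that a path $x(s)$ has *size at most $R$ on scale $\ell$* if, throughout its interval of definition,

$$\|x(s)\|_{[\ell]}\le R,\qquad|x(s+u)-V_ux(s)|\le R\sqrt{(1+u)/\ell}\quad(u\ge0).$$

**Lemma 3.** *Assume the event of Lemma 2. Let $1\le\ell\le T$, and let the interval $I$ have length at most $\ell$. If paths $a$ and $b$ on $I$ have sizes at most $R$ and $1$ on scale $\ell$, then*

$$\Big|\int_I\langle b(s),\Delta(a(s))\rangle\,ds\Big|\le C_R\sqrt{\eta\ell}\,\log^{5/2}d.$$

*Proof.* Size does not increase when the scale decreases. Split $I$ according to the binary expansion of its length, using Lemma 2(ii) on a remainder shorter than one. We may then assume that $|I|=\ell$ is a power of two.

For each power of two $l\le\ell$, put $a_l(s)=V_{s-s_l}\Pi_la(s_l)$, where $s_l$ is the left end of the dyadic subinterval of length $l$ containing $s$. Define $b_l$ in the same way. The size bounds give

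$$|a-a_l|+|b-b_l|\le C_R\sqrt{l/\ell},\qquad\|a-a_1\|_{[1]}+\|b-b_1\|_{[1]}\le C_R/\sqrt\ell.$$

The difference $\langle b_l,\Delta(a_l)\rangle-\langle b_{2l},\Delta(a_{2l})\rangle$ equals

$$\langle b_l-b_{2l},\Delta(a_l)\rangle+\int_0^1\big\langle b_{2l},\nabla\Delta\big(ua_l+(1-u)a_{2l}\big)(a_l-a_{2l})\big\rangle\,du.$$

On each dyadic subinterval of length $l$, all these vectors move rigidly in the range of $\Pi_l$. By Lemma 2(iii), the integral of the difference over $I$ is at most

$$C_R\,\ell\,\sqrt{l/\ell}\,\sqrt{\eta/l}\,\log^{3/2}d=C_R\sqrt{\eta\ell}\,\log^{3/2}d.$$

The same bound holds for the coarsest term $l=\ell$, and by Lemma 2(ii) for the passage from $(a_1,b_1)$ to $(a,b)$. There are $O(\log d)$ terms. ∎

## Appendix C: Proof of Theorem 1

We work on the event of Lemma 2. The constants $R$ and $\delta$ are fixed first, and $d$ is then taken large. Constants written without a subscript depend on neither $R$ nor $\delta$.

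Write $r(t)=\xi^\top a(t)+e^{-t}(r(0)-\xi^\top\psi_0)$, with $a(0)=\psi_0$. Then

$$\dot a=(K-1)a+\lambda Ka+\beta K[\mathcal N(a)+\Delta(a)+f],\qquad\lambda=\beta G(a)-1,\tag{C1}$$

where $f=N^{-1}\xi[\Phi(r)-\Phi(\xi^\top a)]$. Lemma 2(i), duality and $|\hat K|(1+\varpi)\le C$ give $\|Kf\|_{[1]}\le C\delta e^{-t}$. Define

$$\ell(t)=\min(1+t,T),\qquad\chi_0=T^{-1/3}\ell^{-2/3},\qquad\chi=\chi_0+(1+t)^{-3/2}.$$

We have $1/T\le\chi\le2/\ell$ and $\int_s^t\chi\le C(1+(t-s)/T)$. The accumulated crosstalk is

$$Z(t)=\beta\int_0^t\mathcal H(t,s)K\Delta(a(s))\,ds,\qquad\mathcal H(t,s)=H_{t-s}e^{\Lambda_{st}K},\qquad\Lambda_{st}=\int_s^t\lambda.$$

While $a-Z$ is close to a pulse, the implicit function theorem gives a differentiable decomposition

$$a-Z=\sigma(\psi_y+h),\qquad h\perp\psi_y,\psi_y',$$

with $\sigma=1$, $y=0$ and $h=0$ at time zero. We suppose that, up to some time,

$$|\sigma-1|\le\sqrt\delta,\qquad\|h\|_{[\ell(t)]}\le\sqrt\delta,\qquad\|Z\|_{[\ell(t)]}\le\delta,\tag{C2}$$

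and that for $s\le t\le s+\ell(s)$,

$$|a(t)-V_{t-s}a(s)|+|\Lambda_{st}|\le R\,\Theta,\qquad\Theta=\sqrt{(1+t-s)/\ell(s)}.\tag{C3}$$

These bounds hold initially. We improve each of them strictly, so by continuity they hold for all time.

### 1. The norm

From Eq. (C1),

$$\tfrac12\tfrac d{dt}|a|^2=\lambda|a|^2-(1+\lambda)\mathcal E(a)+\beta\langle K^\top a,\mathcal N+\Delta+f\rangle.$$

By Eqs. (C2), (A2), (A4) and (A6),

$$\mathcal E(a)\le C(T^{-1}+\delta/\ell),\qquad|\mathcal N|\le C\chi_0,\qquad\lambda=\beta g(|a|^2)-1+O(\chi_0).$$

We have $\chi_0\le T^{-1/6}(\ell^{-1}+T^{-1/2})$. By Lemma 2(ii), the crosstalk term is $o(T^{-1/2})$. Since $g'(Q)<0$, the quantity $|a|^2-Q$ is damped at a rate bounded below. Therefore

$$\big||a|^2-Q\big|+|\lambda|\le C\delta\,(\ell^{-1}+T^{-1/2}).\tag{C4}$$

The identity $|a-Z|^2=\sigma^2(|\psi_y|^2+|h|^2)$ now gives $|\sigma-1|\le C\delta$.

### 2. The shape

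Put $q_1=\dot\sigma/\sigma-\lambda-\nu/T$ and $q_2=(\dot y-v)/W$, and write $\psi=\psi_y$. Subtracting the equation for $Z$ from Eq. (C1) gives

$$\dot h=\Big(K-1-\frac\nu T\Big)h+(k-1)\kappa K(\psi^{k-2}h)-q_1(\psi+h)+q_2\psi'+e.\tag{C5}$$

The error $e$ is the residual in Eq. (A7) plus

$$\lambda(K-1)(\psi+h)+\frac\beta\sigma Kf+K\Big[\frac\beta\sigma\mathcal N(a)-\kappa\psi^{k-1}-(k-1)\kappa\psi^{k-2}h\Big].$$

In the $[1]$-norm, the first term is at most $C\delta(\ell^{-1}+T^{-1/2})\ell^{-1/2}\le C\delta\chi$. Since $\|a-\psi-h\|_{[\ell]}\le C\delta$ and $\|h\|_{[\ell]}^2\le\delta$, Eqs. (A2) and (A6) bound the bracket by $C\delta\chi_0$ in Euclidean norm. Thus

$$\|e\|_{[1]}\le C\delta\chi.$$

For $\varphi=\psi$ or $\psi'$, differentiating $\langle h,\varphi\rangle=0$ gives $\langle\dot h,\varphi\rangle=(v/W+q_2)\langle h,\varphi'\rangle$. Also $(K^\top-1)\varphi=(v/W)\varphi'+O(1/T)$. When Eq. (C5) is paired with $\varphi$, the terms in $v/W$ cancel. The remaining $2\times2$ system is nearly diagonal, and

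$$|q_1|+|q_2|\le C(|h|/T+|e|).\tag{C6}$$

Next pair Eq. (C5) with $h$. Dropping $K$ in the potential term costs $CT^{-1}\mathcal E(h)^{1/2}|h|$, which Lemma 1 absorbs. So

$$\tfrac12\tfrac d{dt}|h|^2\le-\frac cT|h|^2+C|e||h|.$$

It follows that $|h|\le C\delta$ and $|q_1|+|q_2|\le C\delta\chi$.

All terms on the right of Eq. (C5) after the first now have $[1]$-norm at most $C\delta\chi$. Duhamel's formula and Eq. (A5) give

$$\|h(t)\|_{[\ell(t)]}\le C\delta\int_0^te^{-\nu(t-s)/T}\Big(1+\frac{\ell(t)}{1+t-s}\Big)^{1/2}\chi(s)\,ds\le C\delta.$$

For the last inequality, use $\chi(s)\le4/\ell(t)$ where $t-s\le\ell(t)/2$, and note that the square root is bounded elsewhere. Finally,

$$\Lambda_{st}=\log\frac{\sigma(t)}{\sigma(s)}-\frac{\nu(t-s)}T-\int_s^tq_1\le1-\frac{\nu(t-s)}{2T}.\tag{C7}$$

### 3. The crosstalk

Cut $[0,t]$ at the multiples of $T/2$, and at distances $2^j-1$ from either end for $2^j\le T$. Each resulting interval $I$ has length at most

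$$\ell_I=\min_{s\in I}\min\{\ell(s),1+t-s\}.$$

By Eqs. (C2) and (C3), the path $a$ has size at most $R$ on scale $\ell_I$, provided $R$ exceeds a fixed constant.

Let $b$ be a unit vector for the norm dual to $\|\cdot\|_{[\ell(t)]}$, and put $b(s)=K^\top\mathcal H(t,s)^\top b$. Write $u=t-s$. We have $\mathcal H(t,s)=e^{\Lambda_{st}}H_{u+\Lambda_{st}}$ and $|\lambda|\le1/2$. Also

$$|\hat K|\,\big(1+(1+u)\varpi\big)\,e^{-cu\min(\omega^2,1)}\le C.$$

Together with Eq. (C7) and $\ell_I\le1+u$, this yields

$$\|b(s)\|_{[\ell_I]}\le Ce^{-\nu u/2T}\Big(1+\frac{\ell(t)}{1+u}\Big)^{1/2}.$$

For $s<s'$ in $I$ we have $b(s)=\mathcal H(s',s)^\top b(s')$. By Eqs. (A5) and (C3), the size of $b(\cdot)$ on scale $\ell_I$ is therefore at most $C_R\max_I\|b(s)\|_{[\ell_I]}$. Lemma 3 bounds the contribution of $I$ to $\langle b,Z(t)\rangle$ by $C_R\sqrt{\eta T}\log^{5/2}d\,\max_Ie^{-\nu u/2T}$. The exponential factors sum to $O(\log d)$, so

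$$\|Z(t)\|_{[\ell(t)]}\le C_R\sqrt{\eta T}\,\log^{7/2}d=C_R\log^{-1/2}d.\tag{C8}$$

All of Eq. (C2) is now improved.

For $s\le t\le s+\ell(s)$, the same argument with a Euclidean unit vector $b$ bounds $|Z(t)-\mathcal H(t,s)Z(s)|$ by $C_R\sqrt{\eta(1+t-s)}\log^{7/2}d$. Using Eqs. (A5), (C3) and (C8), we conclude that

$$|Z(t)-V_{t-s}Z(s)|=o(1)\,\Theta.$$

### 4. Closing the argument

The vector $x=\psi_y+h$ satisfies $\dot x=(K-1)x+O(1/\ell)$. By Eq. (A5), $|x(t)-V_{t-s}x(s)|\le C\Theta$. Hence

$$a(t)-V_{t-s}a(s)=(\sigma(t)-\sigma(s))\,x(t)+O(\Theta).$$

By Eq. (C4), $|a(t)|-|a(s)|=O(\Theta)$. Since $\langle a,x\rangle\ge c$, this forces $|\sigma(t)-\sigma(s)|\le C\Theta$. With the identity in Eq. (C7), the left side of Eq. (C3) is at most $C\Theta$, where $C$ does not depend on $R$. Choosing $R>2C$ closes the argument.

The bound on $y$ follows by integrating $|\dot y-v|\le CW\chi$. We also have $\|a-\psi_y\|_{[1]}\le C\delta$, and Lemma 2(i) bounds the first term of Eq. (9).

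For the second term, note that $P\le dTn$ and $W\le T^2$. Except with probability $d^{-2n}$, the following two bounds hold:

- the rows of $\xi$ in every run $I$ form a matrix of norm at most $C\sqrt N$;
- $\|\Delta(\psi_j)\|_\infty\le C\sqrt{n\log d/N}$ for every integer $j$, by Hoeffding's inequality.

The second bound makes $\Delta(\psi_j)$ of norm $o(1)$ on each run. The first shows that, on each run, $m(t)$ is within $C\delta$ of $M(\psi_j)+\Delta(\psi_j)$ for $j=\lfloor y(t)\rfloor$. By Eq. (A2), $\beta M(\psi_j)=\psi_{y(t)}+o(1)$. This proves Eq. (9).

Finally, let $\delta_\infty=\limsup_{t\to\infty}\|h\|_{[T]}\le C\delta$. At late times $f\to0$, $\ell=T$ and $\|Z\|_{[T]}=o(1)$. Repeating Secs. C1 and C2 there gives $\limsup|\sigma-1|\le C\delta_\infty^2+o(1)$ and $\limsup T\|e\|_{[1]}\le C\delta_\infty^2+o(1)$. Hence $\delta_\infty\le C\delta_\infty^2+o(1)$, so $\delta_\infty=o(1)$. This proves the last assertion. ∎

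## Appendix D: Cavity calculation

From now on $K$ is any fixed forward window, $\alpha$ is fixed, and $N\to\infty$. The symbols $O$ and $o$ refer to all $L^q$ norms, $q<\infty$, and are uniform on bounded time intervals. Their constants may depend on all fixed data. The constants from Gronwall's inequality have the form $e^{Ct\|\xi\|^2/N}$. They are $O(1)$, because $\mathbb P(\|\xi\|^2/N>C+u)\le e^{-cNu}$.

### 1. Traces

**Lemma 4.** *Fix $l\ge1$, $s_1,\dots,s_{l-1}\ge1$ and $s_l\in\mathbb Z$. Let $A_j=N^{-1}\xi D_j\xi^\top$, with $D_j$ diagonal and $0\le D_j\le1$. Then*

$$\sup_{D_1,\dots,D_l}\Big|\frac1P\operatorname{Tr}\big(A_1S^{s_1}\cdots A_lS^{s_l}\big)-\mathbf 1\Big[\sum_js_j=0\Big]\prod_j\frac{\operatorname{Tr}D_j}N\Big|=o(1).$$

*Proof.* For deterministic $D_j$, the trace is

$$N^{-l}\sum_{i,\mu}\prod_jD_j(i_j)\,\xi_{i_j}^{\mu_{j-1}}\xi_{i_j}^{\mu_j+s_j},\qquad\mu_0=\mu_l.$$

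Group the $\mu_j$ into clusters by linking those within distance $2\max|s_j|$. Each term is a closed walk of $2l$ steps between clusters and neurons. Its mean vanishes unless every edge is used at least twice. Walks with at most $l$ vertices contribute $O(1)$ in total.

The other walks traverse a tree, using each edge twice, and the two factors on each edge must coincide. A walk that leaves a cluster with index $\mu_j$ therefore next returns to it with index $\mu_{j'}+s_{j'}=\mu_j$. So the shifts $s_j$ sum to zero in every cluster. Only $s_l$ can be nonpositive, hence there is a single cluster. These terms give the stated mean.

On the set $\|\xi\|\le C\sqrt N$, the normalized trace is $C/N$-Lipschitz in the Hilbert–Schmidt norm of $\xi$. Extend it to all $\xi$ with the same constant. Changing $\epsilon N^2$ entries changes the extension by $O(\sqrt\epsilon)$. By concentration in Hamming distance, it deviates from its mean by any fixed amount with probability at most $e^{-cN^2}$. A union bound over a net of $e^{O(N)}$ choices of the $D_j$ finishes the proof. ∎

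### 2. Removing one neuron

A superscript $\circ$ refers to the network without neuron 1, with the same normalization $1/N$. Let $A(t)=N^{-1}\sum_{i\ge2}\Phi'(r_i^\circ)\xi_i\xi_i^\top$, and let $\mathcal U(t,s)$ be the propagator of $-1+\beta KA(t)$. Both are independent of $\xi_1$. The linear response to neuron 1 is

$$x(t)=\frac\beta N\int_0^t\mathcal U(t,s)K\xi_1\,\Phi(r_1(s))\,ds.$$

Since $\Phi$ is bounded, $b\cdot x=O(1/N)$ for every $b$ independent of $\xi_1$ with $|b|=O(1)$. In particular $\xi_i\cdot x=O(N^{-1/2})$ for $i\ge2$. The Taylor remainder in the equation for $a^\circ+x$ is thus at most

$$CN^{-1}\|\xi\|\Big(\sum_{i\ge2}(\xi_i\cdot x)^4\Big)^{1/2}=O(1/N).$$

By Gronwall's inequality, in Euclidean norm,

$$a=a^\circ+x+O(1/N),\qquad m=m^\circ+\frac1N\xi_1\Phi(r_1)+Ax+O(1/N).\tag{D1}$$

We draw three consequences.

*No self-interaction.* Quadratic forms in $\xi_1$ concentrate at their traces. Expanding $\mathcal U$ in its Dyson series and using Lemma 4 gives $N^{-1}\operatorname{Tr}(\mathcal UK)=o(1)$. Hence

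$$r_1=\xi_1\cdot a^\circ+o(1).\tag{D2}$$

*Self-averaging.* By Eq. (D1), removing a neuron changes each of $a_\mu$, $m_\mu$, $M_\mu(a)$, $G(a)$ and $N^{-1}\sum_i\Phi'(r_i)$ by $O(1/N)$. By Burkholder's inequality, each is within $O(N^{-1/2})$ of its mean. Taking high moments, $\|m-\mathbb Em\|_\infty=o(1)$. Put $\bar g(t)=\mathbb EG(a(t))$. Then Eq. (D2) gives $N^{-1}\sum_i\Phi'(r_i)=\bar g+o(1)$.

*White crosstalk.* Write $\Delta(t)=\Delta(a(t))$. For fixed $j\in\mathbb Z$,

$$\mathbb E\langle\Delta(t),S^j\Delta(t')\rangle=\alpha\,\mathbf 1[j=0]\;\mathbb E\,\Phi(r_1(t))\Phi(r_1(t'))+o(1).\tag{D3}$$

To prove this, use exchangeability to replace $\Delta(t)$ by $\xi_1\Phi(r_1(t))-M(a(t))$. At time $t'$, Eq. (D1) gives

$$\Delta=[m^\circ-M(a^\circ)]+\frac1N\xi_1\Phi(r_1)+[A-\nabla M(a^\circ)]x+O(1/N).$$

The first term is independent of $\xi_1$, and by Eq. (D2) it contributes $o(1)$. The second gives the right side of Eq. (D3). The third gives a time integral of bounded multiples of $N^{-1}\operatorname{Tr}\{S^j[A-\nabla M]\mathcal UK\}$, up to $o(1)$. By Eq. (A3) we may replace $\nabla M$ by $\bar g(t')$. Lemma 4 then shows that this trace is $o(1)$, term by term in the Dyson series. The last term contributes $O(N^{-1/2})$.

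### 3. Signal and fluctuation

Put $\bar a=\mathbb Ea$, $\tilde a=a-\bar a$, $\bar m=\mathbb EM(a)$ and $\Gamma(t)=\beta\int_0^t\bar g$. Bessel's inequality for the variables $\xi_1^\mu$, with Eq. (D2), gives $|\mathbb Em|\le1$ and $|\mathbb Em-\bar m|=o(1)$.

The vector $\mathcal N(a)$ has $O(1)$ norm in $\ell^1$ by Eq. (A1), and its coordinates self-average. Its fluctuation is therefore $o(1)$ in Euclidean norm. Up to Euclidean errors $o(1)$, we obtain

$$M(a)=\bar m+\bar g\tilde a,\qquad\dot{\bar a}=-\bar a+\beta K\bar m,\qquad\dot{\tilde a}=-\tilde a+\dot\Gamma K\tilde a+\beta K\Delta,\tag{D4}$$

$$|\bar m_\mu-\bar g\bar a_\mu|\le C_1\bar g\,|\bar a_\mu|^{k-1}.\tag{D5}$$

We have $|\bar a(t)|\le e^{-t}|a^0|+\beta$, so $|\bar a|\le2\beta$ after a bounded time. From then on, $C_1$ depends only on $p$ and $\beta$. Before that time Eq. (D5) holds with a constant depending on the cue.

## Appendix E: Proof of Theorems 2 and 3

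### 1. The spectral obstruction

Let $w_0=\max\operatorname{Re}\hat K$. It is positive, because $\hat K$ has mean zero and $K\neq0$.

**Lemma 5.** *Let $w_1\ge w_0$. Suppose that, for large $P$ and all $|x|\le2\beta$,*

$$\langle x,Kx\rangle+C_1\sum_\mu|(K^\top x)_\mu||x_\mu|^{k-1}\le w_1|x|^2.\tag{E1}$$

*If $\beta w_1<1$, or if $\rho(w)>1$ for some $w$ with $\operatorname{Re}w>w_1$, then every cue is forgotten.*

*Proof.* Here constants may depend on the window, the load and the cue, but not on $t$ or $N$. By Eqs. (D4), (D5) and (E1),

$$|\bar a(t)|\le Ce^{-t+w_1\Gamma(t)}+o(1),\qquad|\bar m|\le C\bar g|\bar a|+o(1).\tag{E2}$$

Also $\mathbb E\|m\|_\infty\le|\bar m|+o(1)$. Since $\Gamma\le\beta t$, the case $\beta w_1<1$ is settled.

In the other case, choose $w_2>w_1$ and a closed disc $\mathcal B\subset\{\operatorname{Re}w>w_2,\ \rho>1\}$. It suffices to prove

$$w_2\Gamma(t)\le t+C\quad\text{for }t\ge1\text{ and }N\ge N(t).\tag{E3}$$

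Define the filter

$$\mathcal F_w[x](t)=\int_0^te^{-(t-s)+w(\Gamma(t)-\Gamma(s))}x(s)\,ds,$$

and let $\mathcal F_K$ be the same expression with the matrix $K$ in place of $w$. By Eq. (D4) and one integration, up to $o(1)$,

$$\tilde a=\beta K\mathcal F_K[\Delta],\qquad\mathcal F_w[\bar g\tilde a]=K(w-K)^{-1}(\mathcal F_w-\mathcal F_K)[\Delta].$$

Let $Y(w)=\mathcal F_w[\Phi(r_1)](t)$, and let $\|\cdot\|$ be the $L^2$ norm of a random variable. Approximating the multipliers by trigonometric polynomials and using Eq. (D3), we find, again up to $o(1)$,

$$\mathbb E|\tilde a(t)|^2=\alpha\beta^2\int\frac{d\theta}{2\pi}|\hat K|^2\|Y(\hat K)\|^2,$$

$$\mathbb E|\mathcal F_w[\bar g\tilde a]|^2=\alpha\int\frac{d\theta}{2\pi}\frac{|\hat K|^2}{|w-\hat K|^2}\|Y(w)-Y(\hat K)\|^2.$$

On the other hand, Eq. (D2) and Bessel's inequality in $\xi_1$ give

$$\|Y(w)\|^2\ge\mathbb E|\mathcal F_w[M(a)]|^2-o(1)=|\mathcal F_w[\bar m]|^2+\mathbb E|\mathcal F_w[\bar g\tilde a]|^2-o(1).$$

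The triangle inequality now yields

$$\|Y(w)\|\ge\rho(w)\|Y(w)\|-\frac{(\mathbb E|\tilde a(t)|^2)^{1/2}}{\beta(\operatorname{Re}w-w_0)}-o(1).$$

Since $|a(t)|\le|a^0|+\beta\|\xi\|/\sqrt N$, the fraction is bounded uniformly in time. As $\rho>1$ on $\mathcal B$, we conclude that

$$|\mathcal F_w[\bar m](t)|\le\|Y(w)\|+o(1)\le C\quad\text{on }\mathcal B.\tag{E4}$$

Consider the entire functions

$$F(w)=\int_0^te^{s-w\Gamma(s)}\langle\bar m(s),\bar m(0)\rangle\,ds,\qquad t\ge1,\ N\ge N(t).$$

By Eq. (E2) and the substitution $s\mapsto\Gamma(s)$, they are uniformly bounded on $\operatorname{Re}w\ge w_2$.

We have $|\bar m(0)|\ge c$, because $\langle a^0,M(a^0)\rangle$ is the covariance of $\xi_0\cdot a^0$ with a strictly increasing function of it. On $[0,1]$, the path $\bar m$ is uniformly Lipschitz and $c\le\bar g\le1$. So for large real $w$, small times contribute at least $c/w$ to $F(w)$, while the remaining times contribute an amount exponentially small in $w$. Hence $F(w)\ge c$ at one fixed large $w$.

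Montel's theorem and the identity theorem now give $\max_{\mathcal B}|F|\ge c$, uniformly over the family. But Eq. (E4) gives $\max_{\mathcal B}|F|\le Ce^{t-w_2\Gamma(t)}$. This proves Eq. (E3). ∎

### 2. Proof of Theorem 2

Here $w_0=1$. Take $w_1=1+\epsilon$ with $\epsilon=C_2/T$, and put $\mathcal D(x)=\mathcal E(x)+\epsilon|x|^2$. Equation (E1) asks that its nonlinear term be at most $\mathcal D(x)$. For large $d$ we have $\epsilon\le1/2$, and for large $P$,

$$\|K^\top x\|_\infty^2\le\mathcal I\,\mathcal D(x),\qquad\mathcal I=\frac1P\sum_\theta\frac{|\hat K|^2}{w_1-\operatorname{Re}\hat K}\le\frac C{d\sqrt\epsilon}.$$

For $k=3$, the sum in Eq. (E1) is at most

$$\sqrt{\mathcal I\mathcal D}\,|x|^2\le2\beta\sqrt{\mathcal I/\epsilon}\;\mathcal D\le CC_2^{-3/4}\mathcal D.$$

For $k=4$, write $x=K^\top x+(1-K^\top)x$. Use $|(1-K^\top)x|^2\le2\mathcal E(x)$ and $\|K^\top x\|_\infty\le d^{-1/2}|x|$. The sum is at most

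$$C(\mathcal I+d^{-1/2})\mathcal D\le C(C_2^{-1/2}+d^{-1/2})\mathcal D.$$

In both cases Eq. (E1) holds once $C_2$ and then $d$ are large.

For $|\theta|\le\epsilon/d$ we have $|\hat K-1|\le\epsilon$. Hence $\rho(1+2\epsilon)^2\ge\alpha/(36\pi d\epsilon)$, which exceeds one when $\alpha>36\pi C_2d/T$. Lemma 5 applies. ∎

### 3. Proof of Theorem 3

Here $k=4$, and constants do not depend on the window. Let

$$w_*=\sup\{\operatorname{Re}w:\operatorname{Re}w>w_0,\ \rho(w)>1\}.$$

Since $\hat K$ is Lipschitz, $\rho$ diverges as $w$ approaches a rightmost point of the curve $\hat K$ from the right. So $w_*>w_0$. Put

$$\bar w=\max\{w_*,1/(2\beta)\},\qquad\mathcal D(x)=\bar w|x|^2-\langle x,Kx\rangle.$$

It suffices to bound the nonlinear term of Eq. (E1) by $\mathcal D/2$. Indeed, Eq. (E1) then holds with $w_1=(\bar w+w_0)/2<\bar w$, and one of the two alternatives of Lemma 5 applies.

The nonlinear term is at most $4\beta^2C_1|x|^2$, which is enough if $\bar w\ge1+8\beta^2C_1$. Otherwise, integrate the inequality $\rho(\bar w+iy)^2\le1$ over $|y|\le2$. This gives

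$$\mathcal I:=\int\frac{d\theta}{2\pi}\frac{|\hat K|^2}{\bar w-\operatorname{Re}\hat K}\le\frac C\alpha.$$

Splitting the next integral according to whether $|\hat K|\ge1/(4\beta)$, we get

$$\mathcal I':=\int\frac{d\theta}{2\pi}\frac1{\bar w-\operatorname{Re}\hat K}\le16\beta^2\mathcal I+4\beta.$$

For large $P$ and $\alpha\ge1$, the Cauchy–Schwarz inequality yields

$$\sum_\mu|(K^\top x)_\mu||x_\mu|^3\le4\beta^2\|K^\top x\|_\infty\|x\|_\infty\le C\sqrt{\mathcal I\mathcal I'}\,\mathcal D\le C\alpha^{-1/2}\mathcal D.$$

This is small enough once $\alpha$ exceeds a constant. ∎
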